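# THE LARGEST POTRA–PTÁK PARAMETER FOR NEWTON'S METHOD UNDER A CENTER-LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nondiscrete induction bounds each Newton step by $\omega_a(r)=\frac12r^2(r^2+a^2)^{-1/2}$, where $r$ is the length of the preceding step. Argyros and Hilout enlarged $a$ by using a center-Lipschitz constant $L_0$ along with the Lipschitz constant $L$ and a bound $r_0$ on the first step. We ask for the largest value $a_\star$ that is valid in all real Banach spaces. For $L_0<L$, under a hypothesis weaker than Kantorovich's, we give an explicit value $a_2$ that exceeds theirs, and we prove that it is never the largest. For fixed $L/L_0>1$ and $h=L_0r_0\to0$, however,
$$L(a_\star-a_2)=h^{\frac2h\log\frac{L+L_0}{L-L_0}+O(1)}.$$
For spaces of dimension at most $p$, where $p\geqslant3$, the corresponding gap lies between constant multiples of $h^{4p+2}$ and $h^{2p-4}$. So no fixed dimension contains the worst case for all small $h$, although the worst case for $L_0=L$ is scalar.

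*Keywords:* Newton's method, Banach space, nondiscrete induction, rate of convergence, center-Lipschitz condition, sharp error bounds

*MSC 2020:* 65J15, 65H10, 47J25

## 1. Introduction

Let $\mathscr X$ and $\mathscr Y$ be real Banach spaces, and let $F\colon\mathscr D\to\mathscr Y$ be Fréchet-differentiable on a convex set $\mathscr D\subseteq\mathscr X$. Boundary value problems, integral equations and equilibrium models all lead to equations
$$F(x)=0. \tag{1.1}$$
This paper is about the error made when a solution $x^\star$ of (1.1) is approximated by Newton's method (NM)
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\geqslant0). \tag{1.2}$$
We assume that $F'(x_0)$ is boundedly invertible and that, for all $x,y\in\mathscr D$,
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\leqslant L\|x-y\|, \tag{1.3}$$
$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\leqslant L_0\|x-x_0\|, \tag{1.4}$$
$$\|F'(x_0)^{-1}F(x_0)\|\leqslant r_0. \tag{1.5}$$

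Pták [8] and Potra and Pták [6], [7] described the convergence of (NM) by the functions
$$\omega_a(r)=\frac{r^2}{2(r^2+a^2)^{1/2}},\qquad s_a(r)=r+(r^2+a^2)^{1/2}-a.$$
With $d_n=\|x_{n+1}-x_n\|$, the basic inequality is
$$d_n\leqslant\omega_a(d_{n-1})\quad(n\geqslant1). \tag{1.6}$$
It yields a priori error bounds and the a posteriori bound
$$\|x_n-x^\star\|\leqslant(a^2+d_{n-1}^2)^{1/2}-a\quad(n\geqslant1). \tag{1.7}$$
All these bounds improve as $a$ grows. Under the Kantorovich hypothesis $2Lr_0\leqslant1$ [5] one can take $a_P=L^{-1}(1-2Lr_0)^{1/2}$. If $L_0=L$, this value is the largest possible, because a scalar quadratic gives equality at every step.

Assuming $(L+L_0)r_0\leqslant1$, Argyros and Hilout [4] enlarged the parameter to
$$a_1=\frac1L\big(1-2L_0r_0-(L^2-L_0^2)r_0^2\big)^{1/2}.$$
We ask where such enlargements must stop. *Given $L_0<L$ and $r_0$, what is the largest number $a_\star$ for which (1.6) always holds?*

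Throughout, $0<L_0<L$, $r_0>0$, and
$$H=\Big(L_0+\big(\tfrac12L_0(L+L_0)\big)^{1/2}\Big)r_0\leqslant1. \tag{1.8}$$
Since $2L_0r_0<H<(L+L_0)r_0$, this hypothesis is weaker than the two above. Put
$$h=L_0r_0,\qquad r_1=\frac{L_0r_0^2}{2(1-h)},\qquad\tau=L_0(r_0+r_1),\qquad r_2=\frac{Lr_1^2}{2(1-\tau)},$$
and
$$a_2=\frac1L\big(1-2L_0r_0-(L^2-L_0^2)r_1^2\big)^{1/2}. \tag{1.9}$$
As $r_1<r_0$, we have $a_2>a_1$ whenever $a_1$ is defined. We prove the following.

▷ Under (1.8), $a_2<a_\star\leqslant L^{-1}(1-2h)^{1/2}$.

▷ For fixed $L/L_0$ and $h\to0$, the gap $L(a_\star-a_2)$ is smaller than every power of $h$. We determine its exponent up to a bounded term.

▷ If the dimension of $\mathscr X$ is also bounded, the gap is at least of the order of a fixed power of $h$.

▷ For fixed $L/L_0$ and $h\to0$, the largest parameter for (1.7) alone is also explicit, up to an error smaller than every power of $h$.

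Besides [4], the closest earlier work is [3], whose majorizing sequence gives $d_1\leqslant r_1$ and $d_2\leqslant r_2$. The idea of using $L_0$ alone to bound $d_1$ comes from there, and the validity of $a_2$ is a short deduction from it. What is new here is that $r_2$ is never the sharp bound, together with examples showing how little it can be lowered.

The convergence criterion of [3] is weaker than (1.8), and we do not claim a larger convergence region. Later refinements such as [2] introduce further Lipschitz constants, whereas our data remain $(L_0,L,r_0)$. For recent sharpness results on (NM) with univariate worst cases, see [9].

Section 2 fixes the definitions. Section 3 contains the estimates and constructions that bound $a_\star$ from both sides. The main theorems are in Section 4, and numerical examples are in Section 5.

## 2. Admissible parameters for (NM)

The function $\omega_a(r)$, with $\omega_a(0)=0$, increases with $r$, decreases with $a$, and is at most $r/2$. One checks that $s_a(r)=r+s_a(\omega_a(r))$. Hence
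$$s_a(r)=\sum_{n\geqslant0}\omega_a^{(n)}(r), \tag{2.1}$$
where $\omega_a^{(n)}$ is the $n$-th iterate. In particular, (1.6) implies (1.7).

Condition (1.8) gives $h<\frac12$ and $Lr_1\leqslant1-\tau$. Moreover,
$$(1-\tau)^2=1-2h+L_0^2r_1^2,\qquad L^2a_2^2=(1-\tau)^2-L^2r_1^2\geqslant0. \tag{2.2}$$

**Definition 2.1.** A *problem* is a pair $(F,x_0)$ satisfying (1.3)–(1.5) whose domain contains the closed ball $\overline U(x_0,b)$, where $b=r_0+s_{a_2}(r_1)$. A number $a\geqslant0$ is *admissible* if (NM) is well defined and satisfies (1.6) for every problem. The largest admissible number is denoted by $a_\star$. If only problems with $\dim\mathscr X\leqslant p$ are considered, it is denoted by $a_{[p]}$.

These maxima exist by Propositions 3.1 and 3.4 and the continuity of $\omega_a$ in $a$. The operators constructed in Section 3 are defined on the whole space, so requiring a larger ball would change none of the results.

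We shall use the abbreviations
$$K=\frac L{L_0},\qquad\sigma=1-\frac1K,\qquad\Lambda=\frac{K+1}{K-1},\qquad\varepsilon=\frac{r_1}{r_0}=\frac h{2(1-h)},$$
$$\nu=\frac{\log\Lambda}{\log(1+\varepsilon)},\qquad N=\lfloor\nu\rfloor,\qquad\gamma=(1-2h)^{1/2}.$$
Note that $\tau=(1+\varepsilon)h$.

Replacing $F$ by $x\mapsto L_0F'(x_0)^{-1}F(x_0+x/L_0)$ multiplies all lengths, including $a$, by $L_0$. In Section 3 and in all proofs we therefore assume
$$x_0=0,\quad F'(0)=I,\quad L_0=1,\quad L=K,\quad r_0=h,\quad r_1=\tau-h.$$
For $A(x)=I-F'(x)$, conditions (1.3) and (1.4) become
$$\|A(x)-A(y)\|\leqslant K\|x-y\|,\qquad\|A(x)\|\leqslant\|x\|. \tag{2.3}$$
The Neumann series gives $\|F'(x)^{-1}\|\leqslant(1-\|x\|)^{-1}$ when $\|x\|<1$.

The following elementary lemma is needed only in finite dimension.

**Lemma 2.2.** *Let $(\alpha_k)_{k\geqslant0}$ satisfy a homogeneous linear recurrence whose monic characteristic polynomial has degree $m$ and all its roots in the closed unit disc. Then*
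$$|\alpha_k|\leqslant(2k+1)^{m-1}\max_{i<m}|\alpha_i|.$$

*Proof.* The case $m=1$ is clear. Let $m>1$, denote the maximum by $Y$, and let $\lambda$ be a root. The sequence $\alpha_{k+1}-\lambda\alpha_k$ satisfies such a recurrence of order $m-1$, and its first $m-1$ terms have modulus at most $2Y$. By induction,
$$|\alpha_k|\leqslant|\alpha_0|+\sum_{i<k}|\alpha_{i+1}-\lambda\alpha_i|\leqslant Y+2k(2k+1)^{m-2}Y\leqslant(2k+1)^{m-1}Y.\qquad\square$$

## 3. How far the parameter "a" can be enlarged

We first show that every step of (NM) except the third admits a parameter larger than $a_2$.

**Proposition 3.1.** *For every problem, (NM) is well defined, stays in $\overline U(0,b)$, and converges to a zero $x^\star$ of $F$ with $\|x^\star\|\leqslant1-\gamma$. Moreover:*

(a) $d_1\leqslant r_1$, *and $d_1\leqslant\omega_a(d_0)$ whenever $a\leqslant\gamma$;*

(b) $d_2\leqslant Kd_1^2/(2(1-h-d_1))\leqslant\omega_{a_2}(d_1)$;

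(c) $d_n\leqslant\omega_a(d_{n-1})$ *for all $n\geqslant3$ whenever $K^2a^2\leqslant K^2a_2^2+\frac12K(K-1)r_1^2$.*

*In particular, $a_2$ is admissible.*

*Proof.* We have $d_0\leqslant h$ and $F(x_1)=-\int_0^1A(tx_1)x_1\,dt$. Hence
$$\|F(x_1)\|\leqslant\tfrac12d_0^2,\qquad d_1\leqslant\frac{d_0^2}{2(1-d_0)}\leqslant r_1. \tag{3.1}$$
Since $(1-d_0)^2\geqslant d_0^2+\gamma^2$, part (a) follows.

For $n\geqslant2$ put
$$u_n=1-h-\sum_{k=1}^{n-1}d_k,\qquad Q_n=u_n^2-K^2d_{n-1}^2.$$
We show by induction that $x_n\in\overline U(0,b)$, $u_n>0$ and $Q_n\geqslant K^2a_2^2$. For $n=2$ this follows from (3.1) and (2.2).

Assume it up to $n$. Then $\|x_n\|\leqslant1-u_n$, and (2.3) gives $\|F(x_n)\|\leqslant\frac12Kd_{n-1}^2$. Thus
$$d_n\leqslant\frac{Kd_{n-1}^2}{2u_n}=\frac{d_{n-1}^2}{2(d_{n-1}^2+Q_n/K^2)^{1/2}}\leqslant\omega_{a_2}(d_{n-1})\leqslant\frac{d_{n-1}}2. \tag{3.2}$$
By (2.1), $\|x_{n+1}\|\leqslant b$. Since $u_n\geqslant Kd_{n-1}\geqslant2d_n$, we have $u_{n+1}\geqslant u_n/2>0$. Finally,
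$$\begin{aligned}Q_{n+1}-Q_n&=K^2d_{n-1}^2-2u_nd_n-(K^2-1)d_n^2\\&\geqslant(K-1)\Big(K-\frac{K+1}4\Big)d_{n-1}^2\geqslant\tfrac12K(K-1)d_{n-1}^2.\end{aligned}$$
This closes the induction and proves (b). For $n\geqslant3$ it also gives
$$Q_n\geqslant Q_3\geqslant(1-h-d_1)^2-\tfrac12K(K+1)d_1^2\geqslant K^2a_2^2+\tfrac12K(K-1)r_1^2,$$
so (c) follows from (3.2).

By (3.2) the iterates converge to a point $x^\star$ with $\|x^\star\|\leqslant1$, and $F(x^\star)=\lim F(x_n)=0$. The identity $x^\star=-F(0)+\int_0^1A(tx^\star)x^\star\,dt$ gives $\|x^\star\|\leqslant h+\frac12\|x^\star\|^2$. Hence $\|x^\star\|\leqslant1-\gamma$. □

Any improvement of the bound $d_2\leqslant r_2$ now enlarges the parameter.

**Proposition 3.2.** *Let $0\leqslant\Delta<1$ and $\Delta\leqslant K(K-1)r_1$. If a problem satisfies $d_2\leqslant(1-\Delta)r_2$, then it satisfies (1.6) with*
$$K^2a^2=K^2a_2^2+\tfrac12(1-\tau)r_1\Delta.$$

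*Proof.* We have $K^2a^2\leqslant K^2a_2^2+\frac12K(K-1)r_1^2\leqslant\gamma^2$, so Proposition 3.1 covers every $n\neq2$. For $n=2$ we may assume $d_2>0$. With $W=Kd_1^2/(2d_2)$, the required inequality is $W^2-K^2d_1^2\geqslant K^2a^2$.

If $d_1\leqslant(1-\Delta/4)r_1$, then Proposition 3.1(b) gives $W\geqslant1-\tau+r_1\Delta/4$. Otherwise, using $r_1\leqslant1-\tau$,
$$W\geqslant(1-\tau)\frac{(1-\Delta/4)^2}{1-\Delta}\geqslant(1-\tau)\Big(1+\frac\Delta2\Big)\geqslant1-\tau+\frac{r_1\Delta}4.$$
In both cases,
$$W^2-K^2d_1^2\geqslant(1-\tau)^2+\tfrac12(1-\tau)r_1\Delta-K^2r_1^2=K^2a^2.\qquad\square$$

The bound $r_2$ estimates two inverses and a Taylor remainder separately. When the three factors are expanded together, the terms of high degree cannot all be extremal.

**Proposition 3.3.** *Every problem satisfies*
$$d_2\leqslant\Big(1-\tfrac14\sigma^2(1-\tau)h^2\tau^N\Big)r_2. \tag{3.3}$$

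*Proof.* Put $A_i=A(x_i)$ and
$$E(t)=A(x_1+t(x_2-x_1))-A_1,\qquad\overline E=\int_0^1E(t)\,dt,\qquad f=-\frac2{h^2}F(x_1).$$
Then $\|A_1\|\leqslant h$, $\|A_2\|\leqslant\tau$ and $\|f\|\leqslant1$. Since $F(x_2)=-\overline E(x_2-x_1)$,
$$x_3-x_2=\tfrac12h^2(I-A_2)^{-1}\,\overline E\,(I-A_1)^{-1}f. \tag{3.4}$$
Choose $\psi\in\mathscr X^*$ with $\|\psi\|\leqslant1$ and $\psi(x_3-x_2)=d_2$. For $k\geqslant1$ define
$$g_k(t)=\sum_{i+j=k-1}\psi\big(A_2^iE(t)A_1^jf\big),\qquad M_k=K(\tau^k-h^k),\qquad w_k=\frac{M_k}2-\int_0^1g_k(t)\,dt.$$
We have $\frac14h^2\sum_kM_k=r_2$. Expanding both inverses in (3.4) therefore gives
$$d_2=r_2-\tfrac12h^2\sum_{k\geqslant1}w_k. \tag{3.5}$$

The function $g_k$ vanishes at $0$, and its Lipschitz constant is at most $Kr_1\sum_{i+j=k-1}\tau^ih^j=M_k$. As $E(1)=A_2-A_1$, the sum defining $g_k(1)$ telescopes:
$$g_k(1)=\psi\big((A_2^k-A_1^k)f\big)\leqslant\tau^k+h^k.$$
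Thus $g_k(1)\leqslant M_k-D_k$, where
$$D_k=\max\{0,M_k-\tau^k-h^k\}=(K-1)\tau^k\max\{0,1-(1+\varepsilon)^{\nu-k}\}. \tag{3.6}$$
Applying the Lipschitz bound from both endpoints, we obtain
$$M_kt-g_k(t)\geqslant\max\{0,D_k-2M_k(1-t)\}\quad(0\leqslant t\leqslant1).$$
Since $D_k\leqslant M_k$, integration yields
$$w_k\geqslant\frac{D_k^2}{4M_k}\geqslant\frac{D_k^2}{4K\tau^k}\geqslant0. \tag{3.7}$$

For $k=N+2>\nu+1$, formula (3.6) gives $D_k\geqslant(K-1)\tau^{k-1}r_1$. Hence $w_k\geqslant\frac14K\sigma^2\tau^Nr_1^2$. Keeping only this term in (3.5) proves (3.3). □

We turn to upper bounds for the parameter. The first comes from scalar equations.

**Proposition 3.4.** *We have $Ka_{[1]}\leqslant\gamma$.*

*Proof.* The Newton iterates $t_n$ of $P(t)=t-h-\frac12t^2$, started at $0$, increase strictly to $1-\gamma$. Take $n$ so large that $\rho=t_{n+1}-t_n$ satisfies $K\rho\leqslant t_n$. Let $F=P$ on $(-\infty,t_n]$, and continue $F$ by
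$$F'(t)=\min\{1,\,1-t_n+K(t-t_n)\}\quad(t\geqslant t_n).$$
Then (2.3) holds, $d_n=\rho$, and $d_{n+1}=K\rho^2/(2(1-t_n+K\rho))$. So (1.6) forces $Ka\leqslant1-t_n+K\rho$. Let $n\to\infty$. □

The loss $D_k$ in (3.6) vanishes for $k\leqslant N$. The next construction uses one coordinate for each of these degrees. The main case is $m=N$, $\eta=1$, $\beta=\varepsilon$. Other choices are needed for Theorems 4.3 and 4.4.

**Proposition 3.5.** *Let $m\geqslant0$ be an integer, and let $0<\eta\leqslant1$ and $\beta\geqslant\varepsilon$ satisfy*
$$2\beta(1+\beta)\leqslant\sigma,\qquad(1+\beta/\eta)^m\leqslant\Lambda. \tag{3.8}$$
*Then there is a problem, defined on the whole of a normed space of dimension $m+2$, for which*
$$d_1=r_1,\qquad d_2\geqslant(1-\sigma\zeta^m)r_2,\qquad\text{where }\ \zeta=\frac{h(\eta+\beta)}{1-h+h\eta}<1. \tag{3.9}$$
*Consequently,*
$$K^2\big(a_{[m+2]}^2-a_2^2\big)\leqslant(1-\tau)^2\big((1-\sigma\zeta^m)^{-2}-1\big). \tag{3.10}$$

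*Proof. Step 1: an auxiliary function.* Put $\kappa=1/\Lambda$ and $\mu=2/\sigma$. Then $\kappa\mu=1+\kappa$ and $\mu\beta(1+\beta)\leqslant1$. Let $\varphi(\xi,\chi)=0$ if $\xi\leqslant0$ or $\chi\leqslant0$. For $\xi,\chi>0$ let
$$\varphi(\xi,\chi)=\begin{cases}\frac12\chi^2,&\chi\leqslant\beta\xi,\\[2pt]\frac12\chi^2-\frac12(1+\kappa)(\chi-\beta\xi)^2,&\beta\xi\leqslant\chi\leqslant\mu\beta\xi,\\[2pt]\frac12\mu\beta^2\xi^2,&\chi\geqslant\mu\beta\xi.\end{cases}$$
The middle expression also equals $\frac12\mu\beta^2\xi^2-\frac12\kappa(\chi-\mu\beta\xi)^2$. It follows that $\varphi\in C^1(\mathbb R^2)$. For $\xi,\chi>0$,
$$0\leqslant\varphi_\chi\leqslant\min\{\chi,\beta\xi\},\qquad0\leqslant\varphi_\xi\leqslant\mu\beta^2\xi\leqslant\frac{\beta\xi}{1+\beta}. \tag{3.11}$$
On the three pieces, $(\varphi_{\xi\xi},\varphi_{\xi\chi},\varphi_{\chi\chi})$ equals $(0,0,1)$, $(-\kappa\mu\beta^2,\kappa\mu\beta,-\kappa)$ and $(\mu\beta^2,0,0)$, respectively. So on every piece
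$$\varphi_{\xi\xi},\,\varphi_{\chi\chi}\in[-\kappa,1],\qquad|\varphi_{\xi\chi}|\leqslant\kappa. \tag{3.12}$$

*Step 2: the space and the operator.* Write points of $\mathbb R^{m+2}$ as $x=(\xi;z)$ with $z=(\chi,v_1,\dots,v_m)$, and set $v_0=0$. For $0\leqslant j\leqslant m$ let $y_j=(K-1)(1+\beta/\eta)^j$. By (3.8), $y_j\in[K-1,K+1]$. Define the functionals
$$\ell_{j,y}(z)=(K-y)\chi+yv_j\qquad(y_j\leqslant y\leqslant K+1)$$
and the norms
$$|z|=\max_{j,y}|\ell_{j,y}(z)|,\qquad\|x\|=|\xi|+|z|.$$
Note that $|K-y|\leqslant1$, and that $\pi(z)=\chi$ is the functional $\ell_{0,K-1}$.

With $\overline v_j=(1-\eta)v_j+\eta v_{j-1}$, let $F(x)=x-T(x)$, where
$$T(x)=\Big(h;\ \tfrac12(\xi+\chi)^2,\ \xi\overline v_1+\varphi(\xi,\chi),\ \dots,\ \xi\overline v_m+\varphi(\xi,\chi)\Big).$$
Then $\|F(0)\|=h$, $F'(0)=I$ and $A=T'$.

Let $g$ be the scalar function obtained by applying $\ell_{j,y}$ to the $z$-part of $T$. The first component of $T$ is constant. Hence (2.3) follows if each such $g$ satisfies $\|g'(x)\|\leqslant\|x\|$ and has a $K$-Lipschitz derivative. For $j=0$ we have $g=\frac12(K-y)(\xi+\chi)^2$, and both properties are clear. For $j\geqslant1$,
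$$g=\tfrac12(K-y)(\xi^2+\chi^2)+\xi\,\overline\ell(z)+y\varphi(\xi,\chi),\qquad\overline\ell=(1-\eta)\ell_{j,y}+\eta\ell_{j-1,y},$$
and $\overline\ell$ has norm at most $1$.

*Step 3: the center-Lipschitz condition.* We have $\|g'\|=\max\{|g_\xi|,\|g_z\|\}$, where
$$g_\xi=(K-y)\xi+y\varphi_\xi+\overline\ell(z),\qquad g_z=\big((K-y)\chi+y\varphi_\chi\big)\pi+\xi\overline\ell.$$
If $\xi\leqslant0$ or $\chi\leqslant0$, the derivatives of $\varphi$ vanish, and both norms are at most $\|x\|$.

Let $\xi,\chi>0$. By (3.11) and $y\geqslant y_1\geqslant(K-1)(1+\beta)$,
$$-\xi\leqslant(K-y)\xi+y\varphi_\xi\leqslant\Big(K-\frac y{1+\beta}\Big)\xi\leqslant\xi.$$
Thus $|g_\xi|\leqslant\|x\|$. Next put $q=\varphi_\chi$ and $y'=y\eta\xi/(\eta\xi+q)$. Since $0\leqslant q\leqslant\beta\xi$, we have $y_{j-1}\leqslant y'\leqslant K+1$. The identity $(\eta\xi+q)\ell_{j-1,y'}=\eta\xi\,\ell_{j-1,y}+Kq\pi$ gives
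$$g_z=(K-y)(\chi-q)\pi+(1-\eta)\xi\,\ell_{j,y}+(\eta\xi+q)\ell_{j-1,y'}.$$
As $q\leqslant\chi$, we conclude that $\|g_z\|\leqslant(\chi-q)+\xi+q\leqslant\|x\|$.

*Step 4: the Lipschitz condition.* The map $g'$ is continuous. It is linear on each of finitely many convex polyhedral cones that cover the space. On each cone,
$$g_{\xi\xi}=K-y+y\varphi_{\xi\xi},\qquad g_{\xi z}=\overline\ell+y\varphi_{\xi\chi}\pi,\qquad g_{zz}=(K-y+y\varphi_{\chi\chi})\,\pi\otimes\pi.$$
For $t\in[-\kappa,1]$ we have
$$-K=K-(K+1)(1+\kappa)\leqslant K-y+yt\leqslant K.$$
Also $1+y\kappa\leqslant K$. By (3.12), all three blocks have norm at most $K$. Since $\|x\|=|\xi|+|z|$, the bilinear form $g''$ has norm at most $K$. Splitting a segment at the boundaries of the cones shows that $g'$ is $K$-Lipschitz.

*Step 5: the iterates.* Here (NM) reads $x_{n+1}=T(x_n)+T'(x_n)(x_{n+1}-x_n)$. Substitution gives
$$x_1=(h;0,0,\dots,0),\qquad x_2=(h;r_1,0,\dots,0),$$
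so $d_1=r_1$.

Write $x_3-x_2=(0;\delta,v_1,\dots,v_m)$. The $\chi$-equation is $r_1+\delta=\frac12\tau^2+\tau\delta$, so $\delta=r_1^2/(2(1-\tau))=r_2/K$. Since $r_1\leqslant\beta h$, the remaining equations are
$$v_j=h\overline v_j+\tfrac12r_1^2+r_1\delta=h\overline v_j+(1-h)\delta.$$
Their solution is $\delta-v_j=\big(h\eta/(1-h+h\eta)\big)^j\delta$. Therefore
$$d_2\geqslant\ell_{m,y_m}(\delta,v_1,\dots,v_m)=K\delta-y_m(\delta-v_m)=(1-\sigma\zeta^m)r_2.$$
We have $\zeta<1$ because $h(1+\beta)<1$. This proves (3.9).

Finally, $d_2\leqslant\omega_a(r_1)$ forces $K^2(a^2+r_1^2)\leqslant(1-\tau)^2(1-\sigma\zeta^m)^{-2}$. Together with (2.2), this gives (3.10). □

## 4. Semilocal convergence of (NM) with the largest parameter

The statements below use the original scaling. The positive constants $c$, $C$, the constants implied by $O$, and the meaning of "small $h$" depend only on $L/L_0$. In Theorem 4.3 they also depend on $p$.

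**Theorem 4.1.** *Let $0<L_0<L$ and assume (1.8). For every problem, (NM) converges to a solution $x^\star\in\overline U(x_0,b)$ of (1.1). The estimates (1.6), (1.7) and*
$$d_n\leqslant\omega_a^{(n-1)}(r_1),\qquad\|x_n-x^\star\|\leqslant s_a\big(\omega_a^{(n-1)}(r_1)\big)\qquad(n\geqslant1)$$
*hold for $0\leqslant a\leqslant a_\star$, and*
$$a_2^2+\frac{\sigma^2(1-\tau)^2}{16L^2}\,h^4\tau^N\leqslant a_\star^2\leqslant\frac{1-2h}{L^2}. \tag{4.1}$$
*If in addition*
$$2\varepsilon(1+\varepsilon)\leqslant\sigma, \tag{4.2}$$
*then*
$$a_\star^2\leqslant a_2^2+\frac{(1-\tau)^2}{L^2}\big((1-\sigma\tau^N)^{-2}-1\big). \tag{4.3}$$

*Proof.* Convergence and the error estimates follow from Proposition 3.1, Definition 2.1 and (2.1).

Let $\Delta=\frac14\sigma^2(1-\tau)h^2\tau^N$. Since $r_1\geqslant h^2/2$ and $\sigma^2\leqslant K(K-1)$, Propositions 3.2 and 3.3 apply and give the left inequality in (4.1). The right one follows from Proposition 3.4.

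For (4.3), apply Proposition 3.5 with $m=N$, $\eta=1$ and $\beta=\varepsilon$. In this case $\zeta=\tau$. □

The same power $\tau^N$ occurs in both bounds, and this determines the size of the gap.

**Theorem 4.2.** *Fix $L/L_0>1$. For small $h=L_0r_0$,*
$$c\,h^{N+4}\leqslant L(a_\star-a_2)\leqslant C\,h^N.$$
*In particular,*
$$L(a_\star-a_2)=h^{\frac2h\log\frac{L+L_0}{L-L_0}+O(1)}\qquad(h\to0).$$

*Proof.* Conditions (1.8) and (4.2) hold for small $h$. Since $(1+\varepsilon)^N\leqslant\Lambda$, we have $h^N\leqslant\tau^N\leqslant\Lambda h^N$. By (1.9) and (4.1), $L(a_\star+a_2)\to2$. The two inequalities now follow from (4.1) and (4.3). Finally, $1/\log(1+\varepsilon)=2/h+O(1)$, so $N=(2/h)\log\Lambda+O(1)$. □

The examples behind Theorem 4.2 have dimension $N+2$, which tends to infinity as $h\to0$. Examples of bounded dimension cannot replace them.

**Theorem 4.3.** *Fix $L/L_0>1$ and an integer $p\geqslant3$. For small $h$,*
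$$c\,h^{4p+2}\leqslant L(a_{[p]}-a_2)\leqslant C\,h^{2p-4}.$$
*The lower bound also holds for $p=1,2$. In particular, for each $p\geqslant1$ and all small $h$,*
$$a_\star\leqslant a_{[2p+4]}<a_{[p]}.$$

*Proof.* By Propositions 3.1 and 3.4, $K(a_{[p]}+a_2)\to2$. So it suffices to estimate $K^2(a_{[p]}^2-a_2^2)$.

For the upper bound, apply Proposition 3.5 with $m=p-2$, $\beta=\varepsilon$ and $\eta=\varepsilon/(\Lambda^{1/m}-1)$. Its hypotheses hold for small $h$, and $\zeta=O(h^2)$. Now use (3.10).

For the lower bound, consider a problem with $\dim\mathscr X\leqslant p$. We use the notation of the proof of Proposition 3.3 and set $w_0=0$. The operator $\sum_{i+j=k-1}A_2^i\overline EA_1^j$ is the upper right block of the $k$-th power of
$$B=\begin{pmatrix}A_2&\overline E\\0&A_1\end{pmatrix}.$$
The eigenvalues of $B$ have modulus at most $\tau$. By the Cayley–Hamilton theorem, the nonnegative sequence $\alpha_k=w_k/\tau^k$ satisfies the hypothesis of Lemma 2.2 with $m=2p+2$. The roots are $1$, $h/\tau$ and the eigenvalues of $B/\tau$, supplemented by zeros if $\dim\mathscr X<p$.

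For $k=\lceil2\nu\rceil=O(1/h)$, formulas (3.6) and (3.7) give
$$\alpha_k\geqslant\frac{(K-1)^2(1-1/\Lambda)^2}{4K}.$$
By Lemma 2.2, $\alpha_i\geqslant c\,h^{2p+1}$ for some $i\leqslant2p+1$. Hence $w_i\geqslant c\,h^{4p+2}$. Since $r_2=O(h^4)$, identity (3.5) gives $d_2\leqslant(1-c\,h^{4p})r_2$, with a new constant $c$ independent of the problem. Proposition 3.2 with $\Delta=c\,h^{4p}$ now proves the lower bound.

The last assertion follows because $2(2p+4)-4>4p+2$. □

A stopping rule needs only (1.7), and this estimate alone allows a slightly larger parameter. Let $\widetilde a$ be the largest $a$ for which (1.7) holds for every problem, and put
$$\overline u=\frac{1-\tau+\gamma}2,\qquad a_3=\frac1L\Big(\overline u-\frac{L^2r_1^2}{4\overline u}\Big).$$

**Theorem 4.4.** *Fix $L/L_0>1$. For small $h$,*
$$0\leqslant L(\widetilde a-a_3)\leqslant C\,h^{N-1}.$$

*Proof.* Put $e_n=\|x_n-x^\star\|$. Estimate (1.7) is equivalent to
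$$2ae_n+e_n^2\leqslant d_{n-1}^2. \tag{4.4}$$
Let $K_1=1$ and $K_n=K$ for $n\geqslant2$. Integrating $F'$ from $x^\star$ to $x_n$ and using $\|x^\star\|\leqslant1-\gamma$, we get
$$u\,e_n\leqslant\|F(x_n)\|\leqslant\tfrac12K_nd_{n-1}^2\qquad\text{whenever }\ 0<u\leqslant\tfrac12(1-\|x_n\|+\gamma).$$
Thus (4.4) holds if, for such a $u$,
$$K_na\leqslant u-\frac{K_n^2d_{n-1}^2}{4u}. \tag{4.5}$$

Take $a=a_3$. For $n=1$, choose $u=\frac12(1-h+\gamma)$. The right side of (4.5) tends to $1$ uniformly over all problems, while $a_3\to1/K<1$. For $n=2$, choose $u=\overline u$ and use $d_1\leqslant r_1$.

For $n\geqslant3$, Proposition 3.1 gives $d_{n-1}\leqslant r_2=O(h^4)$ and $e_n\leqslant2d_n\leqslant d_{n-1}^2/a_2=O(h^8)$. Hence $\|x_n\|\leqslant1-\gamma+O(h^8)$, and the right side of (4.5) can be made at least $\gamma-O(h^8)$, uniformly in $n$ and in the problem. On the other hand, (2.2) gives
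$$Ka_3=\gamma-\frac{(K^2-1)r_1^2}{4\overline u}\leqslant\gamma-c\,h^4.$$
This proves $\widetilde a\geqslant a_3$.

For the upper bound, put $\delta^\star=1-\tau-\gamma=r_1^2/(2\overline u)$. Use the problem of Proposition 3.5 with
$$\eta=1,\qquad\beta=\frac{r_1+\delta^\star}h=\varepsilon+O(h^3),\qquad m=\Big\lfloor\frac{\log\Lambda}{\log(1+\beta)}\Big\rfloor.$$
For small $h$, condition (3.8) holds and $m\geqslant N-1$.

At $x^\star$ we have $\xi=h$ and $\chi=\frac12(h+\chi)^2$. The bound $\|x^\star\|\leqslant1-\gamma$ selects the root $\chi=1-\gamma-h=\beta h$. Therefore
$$v_j=hv_{j-1}+\tfrac12\chi^2=hv_{j-1}+(1-h)\delta^\star,$$
and $v_m=(1-h^m)\delta^\star$. Applying $\ell_{m,K+1}$ to the $z$-part of $x^\star-x_2$ gives
$$e_2\geqslant\big(K-(K+1)h^m\big)\delta^\star\geqslant\frac{Kr_1^2}{2u'},\qquad u'=\frac{\overline u}{1-2h^m}.$$
Since $d_1=r_1$, inequality (4.4) forces $K\widetilde a\leqslant u'-K^2r_1^2/(4u')=Ka_3+O(h^m)$. □

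**Remark 4.5.** Propositions 3.3 and 3.5 also measure the sharpness of the third step of the majorizing sequence in [3]. Under (1.8) and (4.2), the supremum over all problems satisfies
$$1-\sigma\tau^N\leqslant\frac{\sup d_2}{r_2}\leqslant1-\tfrac14\sigma^2(1-\tau)h^2\tau^N.$$
The right inequality does not require (4.2).

## 5. Numerical examples

**Example 5.1.** The first test equation of [4] is $F(x)=x^3-\varrho$ on $[\varrho,2-\varrho]$, with $x_0=1$. Its data are $r_0=(1-\varrho)/3$, $L_0=3-\varrho$ and $L=2(2-\varrho)$. The table gives the parameters rounded to five decimals.

| $\varrho$ | $a_P$ | $a_1$ | $a_2$ | $\gamma/L$ |
|---|---|---|---|---|
| 0.50 | 0 | 0.10015 | 0.13205 | 0.13608 |
| 0.52 | 0.07763 | 0.12621 | 0.15077 | 0.15348 |
| 0.70 | 0.26647 | 0.27876 | 0.28255 | 0.28263 |

By (4.1), $a_\star$ lies between the last two columns. For $\varrho=0.52$, the value $a_2$ exceeds $a_1$ by about 19%, and no argument based only on $(L_0,L,r_0)$ can gain a further 2% in (1.6).

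**Example 5.2.** Let $L_0=1$, $L=2$ and $r_0=0.1$. Then $\varepsilon=1/18$, $\tau=19/180$ and $N=20$, and (4.2) holds. We have $a_1\approx0.438748$ and $a_2\approx0.447188$. Theorem 4.1 gives
$$10^{-26}<a_\star-a_2<10^{-20}.$$
The upper bound comes from a piecewise quadratic system of 22 equations.

## Conclusion

For $L_0<L$ and under (1.8), the parameter in the Potra–Pták rate can be raised to the explicit value $a_2$, and always slightly further. For fixed $L/L_0$ and $L_0r_0\to0$, the remaining gain is smaller than every power of $L_0r_0$, and its exponent is known up to a bounded term. Examples that come this close require unbounded dimension. We have not found an exact formula for $a_\star$ at fixed $r_0$, and the upper bound (4.3) is proved only under (4.2).
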